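\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\beta}
\newcommand{\ty}{\theta}
\newcommand{\ft}{\tfrac12}
\newcommand{\an}{\alpha_n}
\newcommand{\en}{\epsilon_n}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of the Bernstein--von Mises theorem for the long-memory parameter under FEXP-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kruijer and Rousseau showed that the posterior of the long-memory parameter $d$ of a Gaussian time series is asymptotically normal under a FEXP sieve prior of dimension $(n/\log n)^{1/(2\be)}$, where $\be>1$ is the Sobolev regularity of the short-memory part. We give a short, self-contained proof for the exact likelihood and for all $\be>1$. It uses one estimate on Toeplitz matrices, one derivative of the log-likelihood, and translations of the parameter. We also correct the normalizing constants, and show that a condition on the prior used in the original proof is necessary as well as sufficient.
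\end{abstract}

\section{Introduction}

Consider a centered stationary Gaussian sequence $X_t$, $t\in\mathbb Z$, whose spectral density behaves like $|x|^{-2d}$ at the origin. To estimate the long-memory parameter $d\in(-\ft,\ft)$ without a parametric assumption on the rest of the spectrum, one can fit the FEXP-densities
\begin{equation}\label{fexp}
f_{d,k,\ty}(x)=|1-e^{ix}|^{-2d}\exp\Big\{\sum_{j=0}^k\ty_j\cos(jx)\Big\},\qquad x\in[-\pi,\pi],
\end{equation}
of \citet{beran}, with an order $k$ that grows with the sample size. The frequentist theory is surveyed in \citet{ms}. On the Bayesian side, \citet{rcl} obtained posterior rates for the spectral density, and \citet{kr} (KR below; we refer to the arXiv version) proved a Bernstein--von Mises (BVM) theorem for $d$. This result, their Theorem 2.1, is the subject of the present paper.

The proof in KR, which is the only one we know, is long. It starts from a posterior concentration rate proved in a separate paper. The log-likelihood is then expanded in $\ty$ to an order that tends to infinity as $\be\downarrow1$. The coefficients are traces of long products of Toeplitz matrices and their inverses, which are approximated by refining the methods of \citet{dahlhaus}. Finally, their dependence on $d$ is removed by a nonlinear, data-dependent change of variables. The root of the difficulty is that for $\be<3/2$ the dimension satisfies $k^2/n\to0$ but $k^3/n\to\infty$. This range is delicate also for independent observations; see \citet{katsevich}.

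\subsection{Asymptotic framework}

We observe $X=(X_1,\dots,X_n)$ under the law $P_o$ with spectral density
\begin{equation}\label{fo}
f_o(x)=|1-e^{ix}|^{-2d_o}\exp\Big\{\sum_{j\ge0}\ty_{o,j}\cos(jx)\Big\},\qquad
\sum_{j\ge0}\ty_{o,j}^2(1+j)^{2\be}\le L_o,
\end{equation}
where $\be>1$. Writing $T_n(f)$ for the covariance matrix under $f$, the log-likelihood is, up to a constant,
\[
l_n(f)=-\ft\log\det T_n(f)-\ft X^tT_n(f)^{-1}X .
\]
A prior on $(d,\ty)$ in the model \eqref{fexp} gives a posterior $\Pi(\cdot|X)$, whose $d$-marginal we study as $n\to\infty$.

\subsection{Summary of the results}

Theorem \ref{main} is the BVM theorem of KR, together with a converse. The idea of the proof is as follows. The log-densities in \eqref{fexp} form an affine space. If we translate $\log f$ in this space by one standard deviation, the log-likelihood changes as in a Gaussian shift model, up to an error of order $\sqrt k\,\|\log(f/f_o)\|_\infty$ (ignoring logarithms and a tiny neighbourhood of the origin). We use this formula twice. Translations along Dirichlet kernels show that under the posterior the supremum norm is small enough for the error to vanish. A translation in the least favourable direction then gives the Laplace transform of $d$.

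The only asymptotic fact about Toeplitz matrices that we need is
\begin{equation}\label{kappa}
\kappa(f):=\tr[T_n(f)T_n(1/f)]-n=O(\log n).
\end{equation}
It is proved in a few lines, and yields both the Fisher information and the preliminary concentration rate. No lemma of KR is used. Apart from textbook facts we rely only on the chi-square inequality of \citet{lm}, stated in \eqref{LM}.

Several ideas are borrowed. The least favourable direction is that of KR. Obtaining a BVM theorem from a shift of the parameter and a Laplace transform is the method of \citet{rr} and \citet{cr}; see \citet{rosa} for a recent infinitesimal version. Bounding a supremum norm by applying this method to many linear functionals is due to \citet{castillo}. The comparison of $T_n(f)T_n(1/f)$ with the identity is central in \citet{dahlhaus}. Our concentration proof follows the scheme of \citet{ggv}, with square roots of likelihood ratios in place of tests, as in \citet{walker}.

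\subsection{Overview of the paper}

Section \ref{sec2} contains the assumptions and the theorem. Section \ref{sec3} sets up the translation formula and derives the supremum norm bound from it, and section \ref{sec4} completes the proof. Three lemmas of section \ref{sec3} are proved in the appendices.

\subsection{Notation}

An integral without limits or measure is over $[-\pi,\pi]$ with respect to $dx/2\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to this measure. For an even real function $\phi$ we put $\hat\phi_j=\int\phi(x)e^{-ijx}$ and $T_n(\phi)=(\hat\phi_{l-m})_{l,m\le n}$. The convention of KR differs by a factor $2\pi$; this amounts to rescaling $X$ and does not affect the posterior.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|_F$ for the Frobenius (Hilbert--Schmidt) norm. For a sequence $u$ let $u_{[k]}=(u_0,\dots,u_k)$, and let
\[
\Theta_k(\be,L)=\Big\{\ty\in\R^{k+1}:\sum_{j\le k}\ty_j^2(1+j)^{2\be}\le L\Big\}.
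\]
With $\eta_0=0$ and $\eta_j=2/j$ for $j\ge1$ we have $-2\log|1-e^{ix}|=\sum_j\eta_j\cos(jx)$. We put $r_k=\sum_{j>k}\eta_j^2$, so that $4/(k+1)\le r_k\le4/k$.

Inequalities are asserted for $n$ large enough. Constants $C$ may depend on all the fixed quantities in section \ref{assumptions}. The terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds, uniform in the parameters under consideration.

\section{Main results}\label{sec2}

\subsection{Assumptions on the prior and the true spectral density}\label{assumptions}

Let $f_o$ satisfy \eqref{fo}, with $|d_o|<\ft-t$ for some $t\in(0,\ft)$. We work with \textbf{prior A} of KR. Fix $k_A>0$ and put
\[
k=k_n=\lfloor k_A(n/\log n)^{\frac1{2\be}}\rfloor,\qquad \delta_n=(n/\log n)^{-\frac{2\be-1}{4\be}} .
\]
The parameters $d$ and $\ty$ are independent. The density $\pi_d$ is supported on $[-\ft+t,\ft-t]$, and is positive and continuous at $d_o$. The density $\pi_{\ty|k}$ has support $\Theta_k(\be-\ft,L)$, and for some $c_0>0$,
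\begin{equation}\label{mass}
\pi_{\ty|k}\ge e^{-c_0k\log k}\quad\text{on }\Theta_k(\be-\ft,L_o).
\end{equation}
For $\ty,\ty'$ in the support with $\|\ty-\ty'\|\le L\delta_n$,
\begin{equation}\label{smooth}
\log\pi_{\ty|k}(\ty)-\log\pi_{\ty|k}(\ty')=h_k^t(\ty-\ty')+o(1),
\end{equation}
where $\|h_k\|\le C(n/k)^{1-\rho_0}$ for some $\rho_0>0$. As in KR, the radius $L$ is large enough; a threshold is given in Lemma \ref{support}.

The standard deviation, the bias, and the pull of the prior on $d$ will be
\[
\sigma_n=\frac2{\sqrt{nr_k}}\sim\sqrt{\frac kn},\qquad
b_n=\frac1{r_k}\sum_{j>k}\eta_j\ty_{o,j},\qquad
\tau_n=\sigma_n\,h_k^t\eta_{[k]} .
\]

\subsection{Examples of priors}\label{examples}

The support has volume at most $(2\sqrt L)^{k+1}$, so \eqref{mass} holds whenever the oscillation of $\log\pi_{\ty|k}$ on the support is $O(k)$. The uniform prior satisfies \eqref{smooth} with $h_k=0$. So does the truncated Laplace prior, proportional to $\exp(-a\sum_j|\ty_j|)$, because $\sqrt k\delta_n\to0$. In both cases $\tau_n=0$. More generally, $\tau_n\to0$ if $\rho_0>\ft$.

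On the other hand, let $1<\be<3/2$ and let $\pi_{\ty|k}$ be proportional to $\exp(\ty_1/\sigma_n)$ on the support. Since $1/\sigma_n=o(k)$, this is an instance of prior A with $\rho_0=\ft$, and $\tau_n=2$.

\subsection{The BVM-result and the convergence rate}

\begin{thm}\label{main}
Let the assumptions of section \ref{assumptions} hold. If $\tau_n\to0$, there are random variables $Z_n$, converging weakly to $\mathcal N(0,1)$ under $P_o$, such that
\begin{equation}\label{bvm}
\Pi\Big[\frac{d-d_o-b_n-\sigma_nZ_n}{\sigma_n}\le z\,\Big|\,X\Big]=\Phi(z)+o_{P_o}(1),
\end{equation}
uniformly in $z\in\R$. Conversely, if \eqref{bvm} holds for each $z$ with some asymptotically standard normal sequence $Z_n$, then $\tau_n\to0$.
\end{thm}

We have $\sigma_n=o(\delta_n)$, and $b_n=o(k^{1/2-\be})=o(\delta_n)$ by the Cauchy--Schwarz inequality. This gives Corollary 2.1 of KR.

\begin{cor}
If $\tau_n\to0$, then $E_o\Pi(|d-d_o|>\delta_n|X)\to0$.
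\end{cor}

The centering $b_n(d_o)$ of KR corresponds to $b_n+\sigma_nZ_n$; their remainder term can be taken to be zero. Our statement departs from the printed one in three places, and in each the change is forced.

\begin{itemize}
\item \emph{Constants.} KR define $\eta_j=-2/j$, but use the Fourier expansion which requires $+2/j$. They also evaluate $\|\sum_{j>k}\eta_j\cos(j\cdot)\|_2^2$ as $r_k$ instead of $r_k/2$, and so obtain the variance $2/(nr_k)$. As a check, our $4/(nr_k)$ reduces for $k=0$ to the classical ARFIMA$(0,d,0)$ variance $6/(\pi^2n)$.
\item \emph{The condition $\tau_n\to0$.} KR do not list it, but their Appendix C uses the stronger bound $|h_k^t\eta_{[k]}|=O((n/k)^{1/2-\epsilon})$. By the converse, the conclusion fails whenever $\tau_n\not\to0$, for instance in the last example above.
\item \emph{The prior near $d_o$.} Section 4 of KR replaces $\pi_d$ by a constant on both sides of $d_o$. We therefore state that $d_o$ is an interior point and a continuity point. These conditions cannot be dropped: for $\ty_o=0$, an endpoint at $d_o$ puts the whole posterior on one side of $d_o$, and a jump reweights the two sides of the normal limit.
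\end{itemize}

\section{Translating the posterior}\label{sec3}

\subsection{Preliminaries}

Put
\[
\an=\sqrt{k\log n/n},\qquad \en=k(\log n)^3/\sqrt n,\qquad M=6\sqrt{c_0+10}.
\]
Then $\an\asymp\delta_n\asymp k^{1/2-\be}$. Since $\be>1$, the ratio $k/\sqrt n$ is bounded by a negative power of $n$; we use this throughout. Define
\[
H(x)=\sum_{j>k}\eta_j\cos(jx),\qquad \Delta(x)=\sum_{j>k}\ty_{o,j}\cos(jx).
\]
Then $\|H\|_2^2=r_k/2$, and by \eqref{fo} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Delta}
\|\Delta\|_\infty=o(k^{1/2-\be})=o(\an),\qquad \|\Delta\|_2\le Ck^{-\be}\le C\sqrt{\log n/n}.
\end{equation}

Let $V$ be the span of the orthogonal functions $1,\cos x,\dots,\cos(kx),H$. We have $\log(f_{d,k,\ty}/f_o)=w-\Delta$, where
\begin{equation}\label{w}
w=u+(d-d_o)H,\qquad u=\sum_{j\le k}u_j\cos(j\cdot),\qquad u_j=\ty_j-\ty_{o,j}+(d-d_o)\eta_j .
\end{equation}
The map $(d,\ty)\mapsto w$ is an affine bijection of $\R^{k+2}$ onto $V$. From now on $w$ is our parameter. We write $l_n(w)$ for the log-likelihood and $p(w)$ for the posterior density on $V$.

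\begin{lem}\label{support}
There is $L_*=L_*(L_o,\be,k_A,c_0)\ge L_o$ such that for $L\ge L_*$ the support of the prior contains $\{\|w\|_2\le3M\an\}$. On this ball, $d-d_o=o(1)$.
\end{lem}

\begin{proof}
By orthogonality, $\sum_ju_j^2\le2\|w\|_2^2$ and $(d-d_o)^2\le k\|w\|_2^2=o(1)$. Moreover $\sum_{j\le k}\eta_j^2(1+j)^{2\be-1}$ is of order $k^{2\be-2}$. Hence, with $C_\be$ depending only on $\be$,
\[
\sum_{j\le k}(\ty_j-\ty_{o,j})^2(1+j)^{2\be-1}\le C_\be k^{2\be-1}\|w\|_2^2\le9C_\be M^2k_A^{2\be}.
\]
Take $L_*=2L_o+18C_\be M^2k_A^{2\be}$.
\end{proof}

We assume $L\ge L_*$. Let $\Fc$ be the class of FEXP-densities, of finite or infinite order, with $|d|\le(1-t)/2$ and $\sum_j\ty_j^2(1+j)^{2\be-1}\le2L$. It contains $f_o$ and the support of the prior. Define
\[
Y=T_n(f_o)^{-1/2}X,\qquad A(\phi)=T_n(f_o)^{-1/2}\,T_n(f_o\phi)\,T_n(f_o)^{-1/2}.
\]
Under $P_o$ the vector $Y$ is standard normal. Up to a term not depending on $f$,
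\begin{equation}\label{lambda}
l_n(f)=\lambda(A(f/f_o)),\qquad \lambda(B)=-\ft\log\det B-\ft Y^tB^{-1}Y .
\end{equation}
In appendix \ref{appA} we prove \eqref{kappa} and deduce the following from it.

\begin{lem}\label{toeplitz}
Uniformly in $f\in\Fc$,
\begin{equation}\label{det}
0\le\log\det T_n(f)-n\int\log f\le C\log n .
\end{equation}
The lower bound holds whenever $f$ and $\log f$ are integrable. For bounded even real functions $\phi,\psi$,
\begin{gather}
\|A(\phi)\|\le\|\phi\|_\infty,\qquad |A(\phi)|_F\le\sqrt n\|\phi\|_2+C\sqrt{\log n}\,\|\phi\|_\infty,\label{norms}\\
\big|\tr[A(\phi)A(\psi)]-n\langle\phi,\psi\rangle\big|\le\|\phi\|_\infty\big(C\sqrt{n\log n}\,\|\psi\|_\infty+\omega(\psi)\big),\label{trace}
\end{gather}
where $\omega(\psi)^2=\sum_{j\in\mathbb Z}(|j|\wedge n)^2\hat\psi_j^2$.
\end{lem}

The bound \eqref{det} controls Hellinger affinities. In appendix \ref{appB} this leads to the preliminary rate.

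\begin{lem}\label{rate}
With $P_o$-probability tending to one, $\Pi(\|w\|_2>M\an|X)\le n^{-k}$.
\end{lem}

\subsection{An approximation for the increments of $l_n$}

We shall translate $w$ in finitely many directions. Let
\[
v_H=H/\|H\|_2,\qquad K_x=1+2\sum_{j=1}^k\cos(jx)\cos(j\cdot).
\]
Let $\Ec\subset V$ consist of the unit vectors $\pm v_H$ and $\pm K_x/\|K_x\|_2$, for $x=\pi/n,2\pi/n,\dots,\pi$. It has at most $2n+2$ elements. Define the seminorm
\[
N(w)=\sqrt{n/2}\,\max_{v\in\Ec}\langle w,v\rangle\le\sqrt{n/2}\,\|w\|_2 .
\]
Let $\chi$ be the indicator function of $\{|x|>n^{-2/t}\}$. Then for all $w\in V$,
\begin{equation}\label{sup}
\|\chi w\|_\infty\le C\sqrt{k/n}\,(\log n)N(w),\qquad \|(1-\chi)w\|_2\le n^{-1}\|w\|_2 .
\end{equation}
Indeed, in \eqref{w} we have $u(x)=\langle w,K_x\rangle$ and $\|K_x\|_2^2\le2k+1$. By Bernstein's inequality $\|u'\|_\infty\le k\|u\|_\infty$, the maximum of $|u|$ on the grid is at least $\ft\|u\|_\infty$. Also $d-d_o=\langle w,v_H\rangle/\|H\|_2$ and $|H(x)|\le C(|\log|x||+\log k)$. Hence
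\[
|w(x)|\le C\sqrt{k/n}\,\big(|\log|x||+\log k\big)N(w),
\]
which gives both parts of \eqref{sup}, since $t<\ft$.

For a symmetric matrix $R$ let $q(R)=Y^tRY-\tr R$, and put
\[
S_n(v)=\frac{q(A(\chi v))}{\sqrt{2n}}+\sqrt{n/2}\,\langle\Delta,v\rangle,\qquad
Z_n=\frac{q(A(\chi v_H))}{\sqrt{2n}} .
\]
The next lemma, proved in appendix \ref{appC}, is the only expansion of the likelihood that we need.

\begin{lem}\label{shift}
The variables $Z_n$ converge weakly to $\mathcal N(0,1)$. With $P_o$-probability tending to one, $\max_{v\in\Ec}|S_n(v)|\le\log n$ and
\begin{equation}\label{increment}
\Big|l_n\big(w+s\sqrt{2/n}\,v\big)-l_n(w)-s\big(S_n(v)-\sqrt{n/2}\,\langle w,v\rangle\big)+\frac{s^2}2\Big|\le\en(1+N(w))
\end{equation}
for all $\|w\|_2\le2M\an$, $v\in\Ec$ and $|s|\le1$.
\end{lem}

Consider the effect of the same translations on the prior. By Lemma \ref{support} they stay in its support. If $v\ne\pm v_H$, then $d$ is unchanged and $\ty$ moves by at most $2/\sqrt n$. If $v=v_H$, then $(d,\ty)$ moves to $(d+s\sigma_n,\ty-s\sigma_n\eta_{[k]})$. These displacements are $o(\delta_n)$. By \eqref{smooth} and the continuity of $\pi_d$ at $d_o$, the change in the log prior density is therefore
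\begin{equation}\label{prior}
\begin{cases}
-s\tau_n+o(1)&\text{for }v=v_H,\\
\text{at most }a_n+o(1)\text{ in absolute value}&\text{for all }v\in\Ec,
\end{cases}
\end{equation}
where $a_n=2\|h_k\|/\sqrt n+|\tau_n|$.

\subsection{Concentration of the short memory parameter}

Lemma \ref{rate} only gives $N(w)\le C\sqrt{k\log n}$, which makes the error in \eqref{increment} small only when $\be>3/2$. But for the direction attaining the maximum in $N(w)$, the linear term in \eqref{increment} contains $N(w)$ itself, and so dominates the error. This gives a much better bound. Put $m_n=2a_n+8\log n$. The assumption on $\|h_k\|$ implies
\begin{equation}\label{small}
\en m_n=4(k/n)\|h_k\|(\log n)^3+2\en|\tau_n|+8\en\log n=o(1+|\tau_n|).
\end{equation}
Let $\Omega_n$ be the intersection of the events in Lemmas \ref{rate} and \ref{shift}.

\begin{lem}\label{supnorm}
Let $G_0=\{w:\|w\|_2\le M\an,\ N(w)\le m_n\}$. On $\Omega_n$ we have $\Pi(G_0|X)=1-o(1)$.
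\end{lem}

\begin{proof}
For $v\in\Ec$ let
\[
F_v=\big\{w:\|w\|_2\le M\an,\ \sqrt{n/2}\,\langle w,v\rangle=N(w)>m_n\big\}.
\]
For $w\in F_v$, \eqref{increment} and \eqref{prior} with $s=-1$ give
\[
\log\frac{p(w-\sqrt{2/n}\,v)}{p(w)}\ge(1-\en)N(w)-\log n-a_n-1\ge2\log n .
\]
A translate of $p$ has integral one, so $\Pi(F_v|X)\le n^{-2}$. Hence $\Pi(G_0^c|X)\le n^{-k}+(2n+2)n^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec4}

We work on $\Omega_n$. Put
\[
\xi=\frac{d-d_o-b_n}{\sigma_n}-Z_n+\tau_n,\qquad G=\{w:\|w\|_2\le2M\an,\ N(w)\le m_n+1\}.
\]
Since $\sigma_n=\sqrt{2/n}/\|H\|_2$ and $b_n=\langle\Delta,H\rangle/\|H\|_2^2$, we have
\[
\sqrt{n/2}\,\langle w,v_H\rangle=(d-d_o)/\sigma_n,\qquad S_n(v_H)=Z_n+b_n/\sigma_n .
\]
Thus, for $w\in G$ and $|s|\le1$, \eqref{increment}--\eqref{small} give
\[
p\big(w+s\sqrt{2/n}\,v_H\big)=p(w)\exp\{-s\xi-s^2/2+o(1+|\tau_n|)\}.
\]
Integrate this over $G$. The left side yields the posterior mass of $G+s\sqrt{2/n}\,v_H$. This set contains $G_0$, so its mass is $1-o(1)$ by Lemma \ref{supnorm}. Therefore
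\begin{equation}\label{laplace}
\int_Ge^{-s\xi}\,d\Pi(w|X)=\exp\{s^2/2+o(1+|\tau_n|)\},\qquad|s|\le1 .
\end{equation}

Suppose that $\tau_n$ is bounded, and take any sequence of data points in $\Omega_n$. By \eqref{laplace}, the moment generating function of $\xi$ under the posterior conditioned on $G$ converges on $[-1,1]$ to that of $\mathcal N(0,1)$. The distribution functions then converge to $\Phi$, uniformly because $\Phi$ is continuous. As $\Pi(G|X)\to1$, the sequence was arbitrary and $P_o(\Omega_n)\to1$,
\begin{equation}\label{limit}
\sup_z|\Pi(\xi\le z|X)-\Phi(z)|=o_{P_o}(1).
\end{equation}
When $\tau_n\to0$ this is \eqref{bvm}.

For the converse, let $\mu_n$ be the posterior median of $(d-d_o-b_n)/\sigma_n$. If \eqref{bvm} holds with some asymptotically standard normal $Z_n'$, then $\mu_n=Z_n'+o_{P_o}(1)$ converges weakly to $\mathcal N(0,1)$. Suppose that $|\tau_n|\to\infty$ along a subsequence. Then \eqref{laplace} and Markov's inequality give $\Pi(|\xi|>|\tau_n|/2\,|X)\to0$ on $\Omega_n$. Hence $|\mu_n-Z_n|\ge|\tau_n|/2$ on $\Omega_n$, which contradicts tightness. So $\tau_n$ is bounded, and \eqref{limit} gives $\mu_n=Z_n-\tau_n+o_{P_o}(1)$. Since $\mu_n$ and $Z_n$ have the same weak limit, $\tau_n\to0$. \qed

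\begin{rem}
The vector $h_k$ enters only through \eqref{prior} and a Lipschitz bound in appendix \ref{appB}. Hence \eqref{bvm} remains true if $h_k$ in \eqref{smooth} depends on $\ty$ and $\ty'$, provided that the bound on $\|h_k\|$ and the convergence $\tau_n\to0$ are uniform.
\end{rem}

\section{Conclusion}

The high-order expansions in KR are needed because the likelihood is approximated on a whole $L_2$-ball. The posterior only visits the part of this ball where the supremum norm is small, and there the first derivative suffices. The same derivative shows that the posterior lives on this part. We have not considered the suboptimality result of KR for smaller or random $k$ (their Theorem 2.2), nor adaptation to unknown $\be$.

\begin{thebibliography}{}

\bibitem[Beran(1993)]{beran}
Beran, J. (1993). Fitting long-memory models by generalized linear regression. \emph{Biometrika}, 80:817--822.

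\bibitem[Castillo(2014)]{castillo}
Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.}, 42:2058--2091.

\bibitem[Castillo and Rousseau(2015)]{cr}
Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.}, 43:2353--2383.

\bibitem[Dahlhaus(1989)]{dahlhaus}
Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.}, 17:1749--1766.

\bibitem[Ghosal et~al.(2000)]{ggv}
Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531.

\bibitem[Katsevich(2023)]{katsevich}
Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem[Kruijer and Rousseau(2013)]{kr}
Kruijer, W. and Rousseau, J. (2013). Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. \emph{Electron. J. Statist.}, 7:2947--2969. arXiv:1202.4863 (2012).

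\bibitem[Laurent and Massart(2000)]{lm}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

\bibitem[Moulines and Soulier(2003)]{ms}
Moulines, E. and Soulier, P. (2003). Semiparametric spectral estimation for fractional processes. In \emph{Theory and Applications of Long-Range Dependence}, pages 251--301. Birkh\"auser, Boston.

\bibitem[Rivoirard and Rousseau(2012)]{rr}
Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.}, 40:1489--1523.

\bibitem[Rosa(2026)]{rosa}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem[Rousseau et~al.(2012)]{rcl}
Rousseau, J., Chopin, N., and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. \emph{Ann. Statist.}, 40:964--995.

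\bibitem[Walker(2004)]{walker}
Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{toeplitz}}\label{appA}

For $c\in\mathbb C^n$ let $p_c(x)=\sum_{j=1}^nc_je^{ijx}$, so that $c^*T_n(\phi)c=\int\phi|p_c|^2$. With $D(x)=\sum_{j=1}^ne^{ijx}$ we have
\begin{equation}\label{two}
\tr[T_n(\phi)T_n(\psi)]=\iint|D(x-y)|^2\phi(x)\psi(y)=\sum_{|j|<n}(n-|j|)\hat\phi_j\hat\psi_j .
\end{equation}

\emph{Proof of \eqref{kappa}, uniformly on $\Fc$.} Symmetrizing in $x$ and $y$,
\[
\kappa(f)=2\iint|D(x-y)|^2\sinh^2\frac{\log f(x)-\log f(y)}2 .
\]
Write $\log f(x)=-2d\log|x|+\zeta(x)$. The function $\log(|x|/|1-e^{ix}|)$ is Lipschitz on the circle and $2\be-1>1$, so $\|\zeta\|_\infty+\sum_j|j|\hat\zeta_j^2\le C$. For bounded $b$ we have $\sinh^2(a+b)\le C(\sinh^2a+b^2)$, so the two parts of $\log f$ can be treated separately. By \eqref{two},
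\[
\iint|D(x-y)|^2(\zeta(x)-\zeta(y))^2=2\sum_j(|j|\wedge n)\hat\zeta_j^2\le C .
\]
For the singular part we may assume that $|y|=z|x|$ with $0<z<1$. The distance between $x$ and $y$ on the circle is then at least $(1-z)|x|$, so $|D(x-y)|\le\pi(1-z)^{-1}\min(n,|x|^{-1})$. The singular part therefore contributes at most
\[
C\int_0^\pi x\min(n^2,x^{-2})\,dx\int_0^1\frac{(z^{d}-z^{-d})^2}{(1-z)^2}\,dz\le C\log n,
\]
because $2|d|\le1-t$.

\emph{Determinants.} The lower bound in \eqref{det} is Szeg\H{o}'s classical inequality. To prove it, let $c$ run over an orthonormal eigenbasis of $T_n(f)$. Then $\sum_c|p_c|^2=n$, and by Jensen's inequality
\[
\log\det T_n(f)=\sum_c\log\int f|p_c|^2\ge\sum_c\int|p_c|^2\log f=n\int\log f .
\]
The matrix $T_n(f)T_n(1/f)$ has positive eigenvalues, so $\log x\le x-1$ gives
\[
\log\det T_n(f)+\log\det T_n(1/f)\le\kappa(f).
\]
The lower bound for $1/f$ now gives the upper bound for $f$.

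\emph{Norms and traces.} Let $P$ and $Q$ be the orthogonal projections of complex $L_2$ onto the $n$-dimensional spaces $\{p_c\}$ and $\{\sqrt{f_o}\,p_c\}$. The kernel of $P$ is $D(x-y)$. We compare both with the operator $E$ whose kernel is $\sqrt{f_o(x)/f_o(y)}\,D(x-y)$.

By \eqref{two}, $|E|_F^2=n+\kappa(f_o)$. Since $E$ fixes the range of $Q$, we have $\tr[EQ]=n$. By symmetrization,
\[
\tr[EP]=\iint|D(x-y)|^2\sqrt{f_o(x)/f_o(y)}\ge n .
\]
Expanding the squares, $|E-P|_F^2$ and $|E-Q|_F^2$ are both at most $\kappa(f_o)$. Hence $|P-Q|_F\le C\sqrt{\log n}$. Viewing $\phi$ as a multiplication operator, we obtain
\begin{equation}\label{PQ}
|Q\phi Q-P\phi P|_F\le C\sqrt{\log n}\,\|\phi\|_\infty .
\end{equation}

The isometry $c\mapsto p_c$ identifies $T_n(\phi)$ with $P\phi P$. The isometry $c\mapsto\sqrt{f_o}\,p_{T_n(f_o)^{-1/2}c}$ identifies $A(\phi)$ with $Q\phi Q$. As $|T_n(\phi)|_F\le\sqrt n\|\phi\|_2$ by \eqref{two}, this proves \eqref{norms}. Both operators have Frobenius norm at most $\sqrt n\|\phi\|_\infty$, so \eqref{PQ} also gives
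\[
\big|\tr[A(\phi)A(\psi)]-\tr[T_n(\phi)T_n(\psi)]\big|\le C\sqrt{n\log n}\,\|\phi\|_\infty\|\psi\|_\infty .
\]
Finally, \eqref{two} and the Cauchy--Schwarz inequality give
\[
\big|\tr[T_n(\phi)T_n(\psi)]-n\langle\phi,\psi\rangle\big|\le\|\phi\|_2\,\omega(\psi),
\]
and \eqref{trace} follows. \qed

\section{Proof of Lemma \ref{rate}}\label{appB}

\emph{Monotonicity.} To each $(d,\ty)$ in the support of the prior we attach the cube of all $(d',\ty')$ such that
\[
d'-d,\quad \ty_0'-\ty_0-\frac{k+2}n,\quad \ty_1'-\ty_1,\ \dots,\ \ty_k'-\ty_k
\]
all lie in $[0,1/n]$. Let $f,f'$ be the corresponding spectral densities and $w,w'$ the corresponding points of $V$. Then $\|w'-w\|_2\le Ck/n=o(\an)$, and $f'\in\Fc$ since $k^{2\be}/n^2\to0$. Because $-2\log|1-e^{ix}|>-2$, we have $f'\ge f$, and hence $T_n(f')^{-1}\le T_n(f)^{-1}$. Since $\int\log(f'/f)\le(k+3)/n$, \eqref{det} gives
\begin{equation}\label{mono}
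l_n(f)\le l_n(f')+\ft(k+3+C\log n)\le l_n(f')+k .
\end{equation}

\emph{The denominator.} Take $(d,\ty)=(d_o,\ty_{o[k]})$, so that $f=f_oe^{-\Delta}$. By \eqref{Delta} and \eqref{norms}, the eigenvalues $\nu_i$ of $A(e^{-\Delta})$ are $1+o(\an)$. By \eqref{lambda}, $l_n(f)-l_n(f_o)$ has mean and variance
\[
-\ft\sum_i(\log\nu_i+\nu_i^{-1}-1)\qquad\text{and}\qquad\ft\sum_i(\nu_i^{-1}-1)^2 .
\]
Both are $o(n\an^2)$, so $l_n(f)-l_n(f_o)=o_{P_o}(k\log n)$.

The cube attached to this point lies in the support by Lemma \ref{support}, and has volume $n^{-k-2}$. On it the prior density is at least $C^{-1}e^{-c_0k\log k}$, by \eqref{mass} at $\ty_{o[k]}$, \eqref{smooth} and $\|h_k\|k/n\to0$. Integrating over the cube and using \eqref{mono}, we find that with probability tending to one
\begin{equation}\label{denominator}
\int_V e^{l_n(w)-l_n(f_o)}\,d\Pi(w)\ge n^{-(c_0+2)k}.
\end{equation}

\emph{The numerator.} Let $f'=f_oe^{w'-\Delta}\in\Fc$, with $w'\in V$ and $\|w'\|_2\ge M\an/2$. A Gaussian integral gives
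\[
E_o\,e^{(l_n(f')-l_n(f_o))/2}=\frac{(\det T_n(f')\det T_n(f_o))^{1/4}}{(\det T_n((f'+f_o)/2))^{1/2}}
\le n^C\exp\Big\{-\frac n2\int\log\cosh\frac{w'-\Delta}2\Big\},
\]
where we used the upper bound in \eqref{det} for $f'$ and $f_o$, and the lower bound for their average. Put
\[
g=\frac{M\an}{2\|w'\|_2}\,\chi\,(w'-\Delta).
\]
Then $|g|\le|w'-\Delta|$. By \eqref{Delta} and \eqref{sup}, $\|g\|_2\sim M\an/2$ and $\|g\|_\infty\le C\sqrt k\,\an\log n=o(1)$. Since $\log\cosh(x/2)$ increases with $|x|$ and is equivalent to $x^2/8$ at zero, the last integral is at least $(1-o(1))M^2\an^2/32$. Thus
\[
E_o\,e^{(l_n(f')-l_n(f_o))/2}\le n^{-M^2k/72}.
\]

At most $(Cn)^{k+2}\le n^{2k}$ such $f'$ have parameters $(d',\ty')$ in the lattice $n^{-1}\mathbb Z^{k+2}$. By Markov's inequality, with probability at least $1-n^{-k}$ all of them satisfy
\[
l_n(f')-l_n(f_o)\le(6-M^2/36)\,k\log n=-(c_0+4)\,k\log n .
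\]
Every cube contains a lattice point. By \eqref{mono}, on this event $e^{l_n(w)-l_n(f_o)}\le n^{-(c_0+3)k}$ for all $w$ in the support with $\|w\|_2>M\an$. Dividing by \eqref{denominator} proves the lemma. \qed

\section{Proof of Lemma \ref{shift}}\label{appC}

For every deterministic symmetric matrix $R$ and every $x>0$,
\begin{equation}\label{LM}
P_o\big(|q(R)|>4|R|_F\sqrt x+2\|R\|x\big)\le4e^{-x}.
\end{equation}
This is Lemma 1 of \citet{lm}, applied to the positive and the negative part of $R$.

Let $\|w\|_2\le3M\an$ and $v\in\Ec$, and write
\[
g=\chi\,(w-\Delta),\qquad\gamma=\|g\|_\infty,\qquad\psi=\chi v,\qquad B=A(e^g).
\]
By \eqref{Delta} and \eqref{sup},
\begin{equation}\label{sizes}
\begin{gathered}
\|g\|_2\le C\an,\qquad\|\psi\|_\infty\le C\sqrt k\log n,\\
\gamma\le C\sqrt{k/n}\,(\log n)(1+N(w))=o(1).
\end{gathered}
\end{equation}
Since $B-I=A(e^g-1)$, \eqref{norms} gives
\begin{equation}\label{matrices}
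\begin{gathered}
\|B-I\|\le2\gamma,\qquad|B-I|_F\le C\sqrt{k\log n},\\
|A(\psi)|_F\le2\sqrt n,\qquad|A((e^g-1)\psi)|_F\le C\gamma\sqrt n .
\end{gathered}
\end{equation}
We have $\omega(v)\le k$ for $v\ne\pm v_H$, and $\omega(v_H)^2\le Ck\sum_{j\ge1}(j\wedge n)^2j^{-2}\le Cnk$. Also $\omega(\psi)\le\omega(v)+n\|(1-\chi)v\|_2\le\omega(v)+1$. So \eqref{trace} becomes
\begin{equation}\label{fisher}
\big|\tr[A(\phi)A(\psi)]-n\langle\phi,\psi\rangle\big|\le C\sqrt{nk}\,(\log n)^{3/2}\|\phi\|_\infty .
\end{equation}

\emph{The scores.} Taking $\phi=\psi$ in \eqref{fisher} gives $|A(\psi)|_F^2=n(1+o(1))$, while $\|A(\psi)\|^2=o(n)$. After diagonalization, $Z_n$ is therefore a weighted sum of independent centered $\chi^2_1$ variables, with variance tending to one and largest weight tending to zero. Lyapunov's theorem gives its weak limit. Moreover, \eqref{LM} with $x=2\log n$, a union bound and \eqref{Delta} show that $\max_{v\in\Ec}|S_n(v)|\le C\sqrt{\log n}$ with probability tending to one.

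From now on we work on the event $\|Y\|^2\le2n$, whose probability tends to one.

\emph{Removing the singularity.} For a unit vector $c$ we have $|p_c|^2\le n$. Hence $\|T_n(\phi)\|\le n\int|\phi|$. Also $\|T_n(f_o)^{-1}\|\le Cn$, because
\[
1\le\int|p_c|^2f_o\int|p_c|^2/f_o\le Cn\,c^*T_n(f_o)c .
\]
By Lemma \ref{support}, both $f=f_oe^{w-\Delta}$ and $f_o$ are at most $C|x|^{2t-1}$. Therefore
\[
\|A(f/f_o)-B\|\le Cn^2\int(1-\chi)|f-f_o|\le Cn^{-2}.
\]
Both matrices are $I+o(1)$ in operator norm, so $|\lambda(A(f/f_o))-\lambda(B)|\le C/n$. By \eqref{lambda} we may thus replace $l_n(w)$ by $\tilde l_n(w)=\lambda(B)$.

\emph{The derivative.} The derivative of $B$ in the direction $v$ is $A(e^g\psi)$. Put $R=B^{-1}A(e^g\psi)B^{-1}-A(\psi)$. Then
\begin{equation}\label{derivative}
\begin{split}
2\,\partial_v\tilde l_n(w)&=Y^t(A(\psi)+R)Y-\tr[B(A(\psi)+R)]\\
&=q(A(\psi))-\tr[A(e^g-1)A(\psi)]-\tr[(B-I)R]+q(R).
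\end{split}
\end{equation}
We treat the last three terms in turn. By \eqref{fisher}, the inequality $|e^g-1-g|\le\gamma|g|$ and the second part of \eqref{sup},
\[
\tr[A(e^g-1)A(\psi)]=n\langle w-\Delta,v\rangle+O\big(\gamma\sqrt{nk}\,(\log n)^{3/2}+1\big).
\]

Next, write
\[
R=B^{-1}A((e^g-1)\psi)B^{-1}+(B^{-1}-I)A(\psi)B^{-1}+A(\psi)(B^{-1}-I).
\]
From \eqref{norms}, \eqref{sizes} and \eqref{matrices} we obtain
\begin{equation}\label{R}
|R|_F\le C\gamma\sqrt n,\qquad\|R\|\le C\gamma\sqrt k\log n .
\end{equation}
In particular $|\tr[(B-I)R]|\le|B-I|_F|R|_F\le C\gamma\sqrt{nk\log n}$.

For $q(R)$, take an $n^{-3}$-net of the ball $\{\|w\|_2\le3M\an\}$ with at most $(3n^3)^{k+2}$ points. Apply \eqref{LM} and \eqref{R} with $x=4(k+2)\log n$. With probability tending to one, for all $w$ in the net and all $v\in\Ec$,
\[
|q(R)|\le C\gamma\big(\sqrt{nk\log n}+k^{3/2}(\log n)^2\big)\le C\gamma\sqrt{nk\log n}.
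\]
If $w$ moves by at most $n^{-3}$, then by \eqref{sup} $g$ moves by at most $Cn^{-3}\sqrt k\log n$ in supremum norm. By \eqref{norms}, $R$ then moves by at most $Cn^{-3}k(\log n)^2\le n^{-2}$ in operator norm, and $q(R)$ by at most $3/n$. Hence $|q(R)|\le C\gamma\sqrt{nk\log n}+1$ on the whole ball.

Insert these three estimates in \eqref{derivative}, divide by $\sqrt{2n}$, and use the bound on $\gamma$ in \eqref{sizes}. For all $\|w\|_2\le3M\an$ and $v\in\Ec$ we obtain
\[
\sqrt{2/n}\;\partial_v\tilde l_n(w)=S_n(v)-\sqrt{n/2}\,\langle w,v\rangle+O\Big(\frac{k(\log n)^{5/2}}{\sqrt n}\,(1+N(w))\Big).
\]
If $\|w\|_2\le2M\an$ and $|s|\le1$, the segment from $w$ to $w+s\sqrt{2/n}\,v$ stays in this ball, and $N$ varies along it by at most one. Integrating over the segment gives \eqref{increment}. \qed

\end{document}
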